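\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\A}{\mathbb A}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\varepsilon}
\newcommand{\Cch}{\mathcal C_{\rm ch}}
\newcommand{\Cdi}{\mathcal C_{\rm diff}}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[MEMORY IN FILTERING AND OPTIMAL SWITCHING]{THE MEMORY NEEDED FOR NON-LINEAR FILTERING AND OPTIMAL SWITCHING UNDER PARTIAL INFORMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

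\begin{abstract}
A manager switches a facility between finitely many modes, on a finite horizon, and sees the underlying Markov signal only through an $N_2$-dimensional observation in white noise. We ask how many bits of memory are needed to reproduce the filter, or the value function, recursively and with mean error $\ep$. For Markov chains with bounded jump rates, sensor and payoffs, and with any finite number of states, the worst-case answer is
\[
\exp\Big((2+o(1))\sqrt{\log\lambda\,\log(1/\ep)}\Big).
\]
Here $\lambda$ depends only on $N_2$, and it is the golden ratio when $N_2=1$. For $\ep$-optimal strategies we prove the same upper bound, and a lower bound with $\sqrt2$ in place of $2$. For diffusions of arbitrary dimension, whose coefficients and payoffs satisfy dimension-free analyticity bounds, all three tasks need $\exp(\Theta(\sqrt{\log(1/\ep)}))$ bits in the worst case. The lower bounds use problems with two modes and a terminal payoff. Only memory is counted, not running time.
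\end{abstract}

\maketitle

\section{Introduction}
\noindent
Optimal switching is the standard model of a facility which can be operated in several modes and for which each change of mode has a price. The profitability of the modes is driven by a Markov process $X$, the signal. The two usual choices are a finite-state Markov chain and an $N_1$-dimensional diffusion
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
In mode $i\in\{1,\dots,d\}$ the facility earns $f_i(X_t)$ per unit time. A change from $i$ to $j$ costs $c_{i,j}(X_t)$, and ending in mode $i$ pays $g_i(X_T)$. A strategy $\mu$ consists of stopping times $\tau_1\le\tau_2\le\dots$ and of the modes $\xi_1,\xi_2,\dots$ chosen at these times. If $\mu_t$ is the mode in force after the decisions at time $t$, the expected profit is
\begin{equation}\label{profit}
J(\mu)=\E\Big[\int_0^Tf_{\mu_t}(X_t)\,dt-\sum_{\tau_k\le T}c_{\xi_{k-1},\xi_k}(X_{\tau_k})+g_{\mu_T}(X_T)\Big].
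\end{equation}
When $X$ is observed, the present value of $X$ and the present mode are all that the manager needs to know, see \cite{DHP10}.

\subsection{Partial information and the size of the state}
Li, Nystr\"om and Olofsson \cite{LNO14} formulated the problem for a manager who sees only the $N_2$-dimensional process
\begin{equation}\label{obs}
dY_t=h(X_t)\,dt+dW'_t,\qquad Y_0=0,
\end{equation}
where $W'$ is a Brownian motion independent of $X$. Strategies must then be adapted to the filtration $\F^Y$ of $Y$. The state of the problem is the filter $\pi_t$, that is, the conditional law of $X_t$ given $\F^Y_t$. In the Kalman--Bucy setting $\pi_t$ is Gaussian, so the value function has finitely many arguments, and \cite{LNO14} builds a convergent regression scheme on this fact. The last section of that paper identifies an obstacle to a non-linear theory. If $\pi_t$ is replaced by a particle system, as in \cite{L09}, then the number of arguments grows with the number of particles. At the Monte Carlo rate, accuracy $\ep$ takes about $\ep^{-2}$ particles. In this paper we ask how large the state has to be, whatever method is used.

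For $\ep=0$ this is a classical question. Exact finite-dimensional filters exist in special cases \cite{KB61,B81}, and the filter of a finite chain has one coordinate for each state \cite{W65}. In general no finite-dimensional filter exists \cite{HMS83,CM84}. These non-existence results are qualitative. For $\ep>0$ many approximate filters are known, based on series expansions \cite{S82,O83}, on spectral methods \cite{LMR97} and on time discretizations of any fixed order \cite{CO20}. In discrete time, finite windows and other compressed states give nearly optimal controls under suitable conditions \cite{KY22,SSSM22}. A Hankel-type notion of effective memory for quantum filters is studied in \cite{E26}. We are not aware of earlier matching upper and lower bounds for the memory of a non-linear filter.

\subsection{Contribution of the paper}
We measure the state in bits. The horizon, the number of modes and $N_2$ are fixed, while the size of the state space of $X$ is unrestricted. Let $\lambda>1$ be defined by
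\begin{equation}\label{lambda}
\lambda^{-2}=(1-\lambda^{-1})^{N_2}.
\end{equation}
Thus $\lambda=(1+\sqrt5)/2$ if $N_2=1$, and $\lambda=2$ if $N_2=2$. Theorems \ref{thm:upper} and \ref{thm:lower} give the following three results. In each of them the data are bounded in terms of one sufficiently large constant.

First, consider all finite Markov chains with bounded jump rates, sensor and payoffs. The worst-case memory needed to track the filter, or the value function, with mean error $\ep$ is
\begin{equation}\label{main}
\exp\Big((2+o(1))\sqrt{\log\lambda\,\log(1/\ep)}\Big)\quad\text{bits}.
\end{equation}
This is eventually less than every positive power of $1/\ep$ and more than every power of $\log(1/\ep)$.

Second, for the same class, the memory \eqref{main} suffices to run an $\ep$-optimal strategy, and the same expression with $\sqrt2$ in place of $2$ is necessary.

Third, consider all diffusions, possibly degenerate and of any dimension, whose coefficients and payoffs satisfy dimension-free analyticity bounds. For each of the three tasks the worst-case memory is $\exp(\Theta(\sqrt{\log(1/\ep)}))$. If $\sigma$ is constant, then \eqref{main} is an upper bound.

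The upper bounds use iterated integrals of $(t,Y_t)$ in the sense of Chen \cite{C57}. Expanding the filter in such integrals is standard. What gives the sharp constant is that we store them on many dyadic scales at once, to a low order on short intervals and to a high order on long ones. The resulting statistic does not depend on the model.

The main work is in the lower bounds. We prove a lemma of Norris type \cite{N86} which holds simultaneously for all linear combinations of iterated integrals and has the optimal exponent. B\'ezout's theorem turns it into a small ball estimate. We then construct signals whose filters contain the iterated integrals.

The lower bounds concern the worst case in a class, and the signal that we construct depends on $\ep$. Our formulation differs from that of \cite{LNO14} in two ways. The data do not depend explicitly on $Y$ or $t$, and we allow a terminal payoff, which the lower bounds use.

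\subsection{Organization of the paper}
Section \ref{sec:prel} gives the assumptions and the definition of memory. Section \ref{sec:filter} develops the expansion of the filter. The scheme is described in Section \ref{sec:scheme} and analysed in Section \ref{sec:conv}. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:sum} lists what remains open.

\section{Preliminaries and Assumptions}\label{sec:prel}
\noindent
We fix $T>0$, $m=N_2\geq1$, $d\ge2$, $\nu\in(0,1]$ and $A\ge1$. Constants $c,C>0$ depend only on these numbers and may change from line to line. We consider two classes of problems. In both, the initial law $\pi_0$ is arbitrary.

In the class $\Cch$, the signal is a time-homogeneous Markov chain on any finite set, and the total jump rate from each state is at most $A$. A function $\phi$ on the state space is called \emph{admissible} if $|\phi|\le A$.

In the class $\Cdi$, the signal solves \eqref{sde}, where $X$ and $W$ have any finite dimensions. A smooth function $\phi$ on $\R^{N_1}$, with values in a Euclidean space, is called \emph{admissible} if
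\[
\|\nabla^j\phi\|:=\sup_x\sup_{|v_1|,\dots,|v_j|\le1}|\nabla^j\phi(x)(v_1,\dots,v_j)|\le A^{j+1}j!\qquad\text{for all }j\ge0 .
\]
Matrices carry the Hilbert--Schmidt norm. We require $b$ and $\sigma$ to be admissible.

In both classes there are at most $d$ modes, the functions $h,f_i,g_i,c_{i,j}$ are admissible, and, as in \cite{LNO14},
\begin{equation}\label{costs}
c_{i,i}=0,\qquad c_{i,j}\ge\nu\ \text{ for }i\ne j,\qquad c_{i,j}+c_{j,k}\ge c_{i,k}.
\end{equation}
Let $v_i(\pi,t)$ be the supremum of the expected profit on $[t,T]$, over strategies adapted to the observation, when the facility starts in mode $i$ and $X_t$ has law $\pi$.

\begin{definition}\label{def:machine}
A \emph{machine with $M$ bits} consists of a grid $t_k=k\delta$, where $\delta=T/N$ and $N$ is even, and a recursion
\[
Z_{k+1}=\Phi_k(Z_k,\,Y_{t_{k+1}}-Y_{t_k})\in\{0,1\}^M ,
\]
where $Z_0$ is deterministic and the maps $\Phi_k$ are Borel. We consider three tasks for a machine with $\delta\le\ep$.
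\begin{itemize}
\item[(F)] For every $k$ and every real admissible $\phi$ there is a function $\psi$ such that $\E|\pi_{t_k}(\phi)-\psi(Z_k)|\le\ep$.
\item[(V)] For every $k$ and $i$ there is a function $\psi$ such that $\E|v_i(\pi_{t_k},t_k)-\psi(Z_k)|\le\ep$.
\item[(S)] There is a strategy $\mu$, starting in mode $1$ and switching only on the grid, such that $\mu_{t_k}$ is a function of $(k,Z_k)$ and $J(\mu)\ge v_1(\pi_0,0)-\ep$.
\end{itemize}
For a given class, let $M_F(\ep)$ be the least $M$ such that every problem in the class has a machine with $M$ bits which performs (F). Define $M_V(\ep)$ and $M_S(\ep)$ in the same way.
\end{definition}

A linear change of time alters $A$ only by a factor depending on $T$. In all proofs we therefore take $T=2$. We write $\Lambda=\log(1/\ep)$.

We use two facts about polynomials. Markov's inequality states that a polynomial $p$ of degree at most $n$, with values in a Hilbert space, satisfies on any interval $I$
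\begin{equation}\label{markov}
\sup_I|p'|\le2n^2|I|^{-1}\sup_I|p| .
\end{equation}
It follows that the supremum over $I$ of a non-negative polynomial of degree at most $n$, $n\geq1$, is at most $4n^2$ times its mean. The Carbery--Wright inequality \cite[Theorem 8]{CW01} states that if $\zeta$ is a random vector with a log-concave law and $p\neq0$ is a real polynomial of degree at most $n$, then
\begin{equation}\label{CW}
\operatorname{Prob}\big(|p(\zeta)|\le\alpha\|p(\zeta)\|_2\big)\le Cn\alpha^{1/n}\qquad\text{for }\alpha>0,
\end{equation}
with an absolute constant $C$. By approximation, \eqref{CW} also holds if infinitely many independent Gaussian coordinates are added to $\zeta$.

\section{The filtering problem}\label{sec:filter}
\noindent
Let $\Q$ be the reference measure, under which $Y$ is a Brownian motion independent of $X$. From now on $\|\cdot\|_q$ is the norm of $L^q(\Q)$. Let $L$ and $P_t$ be the generator and the semigroup of $X$. Define the random kernels
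\[
U_{s,t}\phi(x)=\E_{X_s=x}\Big[\phi(X_t)\exp\Big(\int_s^th(X_r)\cdot dY_r-\frac12\int_s^t|h(X_r)|^2dr\Big)\Big],
\]
where only $X$ is integrated, and put $\rho_t=\pi_0U_{0,t}$. We recall some standard facts, see \cite{BC09,O83}. We have $\pi_t=\rho_t/\rho_t(1)$, and $\rho_t(1)$ is the density of the original measure with respect to $\Q$ on $\F_t^Y$. Moreover $U_{s,t}=U_{s,r}U_{r,t}$ and $\|U_{s,t}\phi(x)\|_q\le e^{Cq}\|\phi\|_\infty$. The Zakai equation
\begin{equation}\label{zakai}
d\,U_{s,t}\phi=U_{s,t}(L\phi)\,dt+\sum_{i=1}^mU_{s,t}(h_i\phi)\,dY^i_t
\end{equation}
holds for every $\phi$ in the case of a chain, and for $\phi\in C_b^\infty$ in the case of a diffusion. We call such functions regular. Finally, we have the chaos expansion
\begin{equation}\label{chaos}
U_{s,t}\phi=\sum_{p\ge0}\sum_{i_1,\dots,i_p}\ \int\limits_{s<r_1<\dots<r_p<t}P_{r_1-s}h_{i_1}P_{r_2-r_1}\cdots h_{i_p}P_{t-r_p}\phi\ dY^{i_1}_{r_1}\cdots dY^{i_p}_{r_p}.
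\end{equation}

\subsection{Words and iterated integrals}\label{sec:words}
Let $\A$ be the real associative algebra generated by $e_0,\dots,e_m$, subject only to $e_ie_j=e_je_i$ for $i,j\ge1$. A \emph{run} in a word in the letters $0,\dots,m$ is a maximal block of non-zero letters. A word is \emph{normal} if its runs are non-increasing. The set $\W$ of normal words, including the empty word, is a basis of $\A$, and we declare it orthonormal. Two basis elements are multiplied by concatenating them and sorting the runs.

A normal word $w$ with $p$ zeros is described by multi-indices $\alpha_0,\dots,\alpha_p\in\mathbb N_0^m$, which count the letters before, between and after the zeros. Its \emph{weight} is $|w|=2p+\sum_k|\alpha_k|$. Let $\W_l=\{w\in\W:|w|\le l\}$. Let $\A_l$ be the span of $\W_l$, with products truncated at weight $l$. Let $\W'\subset\W$ consist of the words in which no two non-zero letters are adjacent.

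A normal word which begins with $0$ splits uniquely into blocks, each consisting of a zero and a possibly empty run. The generating function of the blocks by weight is $z^2(1-z)^{-m}$, and by \eqref{lambda} it equals $1$ at $z=1/\lambda$. By the renewal theorem, the number of these words of weight $l\ge2$ lies between $c\lambda^l$ and $C\lambda^l$. It follows that $|\W_l|\le C\lambda^l$. The same count holds for $\W'$ with $\lambda$ replaced by $\lambda'>1$, where $1/\lambda'$ is the positive root of $z^2(1+mz)=1$.

For a continuous path $y$ and a word $w$ as above, put
\begin{equation}\label{sig}
S^w_{s,t}(y)=\int_{s<r_1<\dots<r_p<t}\ \prod_{k=0}^p\frac{(y_{r_{k+1}}-y_{r_k})^{\alpha_k}}{\alpha_k!}\,dr_1\cdots dr_p ,
\end{equation}
where $r_0=s$ and $r_{p+1}=t$. The formal series $S_{s,t}=\sum_wS^w_{s,t}\,w$ is the \emph{signature}. With $e\cdot y=\sum_{i\ge1}e_iy^i$, it is the sum over $p$ of the integrals of
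\[
\exp(e\cdot(y_{r_1}-y_{r_0}))\,e_0\cdots e_0\exp(e\cdot(y_{r_{p+1}}-y_{r_p})).
\]
This gives Chen's identity $S_{s,t}=S_{s,r}S_{r,t}$.

The norms $|\gamma|_R=\sum_w|\gamma_w|R^{|w|}$ are submultiplicative. Suppose that $t-s\le R^{-2}$ and that the $\ell^1$-oscillation of $y$ on $[s,t]$ is at most $1/R$. Then
\begin{equation}\label{signorm}
|S_{s,t}(y)|_R\le\sum_{p\ge0}e^{p+1}/p!=:C_0 .
\end{equation}

When no path is indicated, $y=Y$. In that case
\begin{equation}\label{sigsde}
dS_{s,t}=S_{s,t}\,(e_0\,dt+e\cdot\circ\,dY_t).
\end{equation}
The variable $S^w_{s,t}$ is a Gaussian polynomial of degree at most $|w|$. From \eqref{sig} and hypercontractivity,
\begin{equation}\label{moments}
\|S^w_{s,t}\|_q\le\big((q-1)(t-s)\big)^{|w|/2},\qquad q\ge2 .
\end{equation}

\subsection{Expansion of the filter}
Put $\D_0=L-\frac12|h|^2$, and for $i\geq1$ let $\D_i$ be multiplication by $h_i$. The operators $\D_1,\dots,\D_m$ commute. Hence $e_i\mapsto\D_i$ defines a representation $w\mapsto\D_w$ of $\A$ on regular functions. We write $[\psi]_n=\max_{|w|\le n}\|\D_w\psi\|_\infty$.

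\begin{lemma}\label{lem:taylor}
For regular $\psi$, $n\ge1$ and $q\ge2$,
\[
\Big\|U_{s,t}\psi(x)-\sum_{|w|<n}S^w_{s,t}\D_w\psi(x)\Big\|_q\le e^{Cq}\big(Cq(t-s)\big)^{n/2}[\psi]_{n+1}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal R_n(t)\psi$ be the difference to be estimated, and put $\mathcal R_n(t)=U_{s,t}$ for $n\le0$. In It\^o form the drift in \eqref{sigsde} is $e_0+\frac12\sum_{i\ge1}e_i^2$, which is represented by $L$. Together with \eqref{zakai} this gives
\[
\mathcal R_n(t)\psi=\int_s^t\mathcal R_{n-2}(r)L\psi\,dr+\sum_i\int_s^t\mathcal R_{n-1}(r)h_i\psi\,dY^i_r,\qquad n\ge1 .
\]
Iterate this identity, using $L=\D_0+\frac12\sum_i\D_i^2$ and Burkholder's inequality
\begin{equation}\label{bdg}
\Big\|\int H_r\,dY^i_r\Big\|_q\le C\sqrt q\,\Big(\int\|H_r\|_q^2\,dr\Big)^{1/2}.
\end{equation}
There are at most $C^n$ terms. Each has weight $n$ or $n+1$ and contains at most $n$ stochastic integrals.
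\end{proof}

The next lemma is all that the upper bounds need to know about the signal.

\begin{lemma}\label{lem:reg}
There is a constant $a\ge0$, equal to $0$ for chains and for diffusions with constant $\sigma$, with the following property. Let $\phi$ be real and admissible, and let $\psi=P_{s_0}h_{i_1}P_{s_1}\cdots h_{i_p}P_{s_p}\phi$ with $\sum_ks_k\le2$. Then $\psi$ is regular and
\[
[\psi]_n\le C^{p+1}n^{Cn}e^{an^2},\qquad n\ge2 .
\]
\end{lemma}

\begin{proof}
For chains this holds because $\|L\phi\|_\infty\le2A\|\phi\|_\infty$. For a diffusion, the flow $X_t^x$ is smooth in $x$ and its derivatives have all moments. Fix $x$ and a unit vector $v$. Let $V_j(t)$ be the $j$-th Taylor coefficient of $s\mapsto X_t^{x+sv}$ at $0$. Put
\[
u_j=(16A)^{j-1}j^{-2},\qquad \mathcal N_t=\sum_{j=1}^n|V_j(t)/u_j|^{2n/j}.
\]
Then $\mathcal N_0=1$ and $|V_j|\le u_j\mathcal N^{j/2n}$ for $j\le n$.

The sum of $(j_1\cdots j_k)^{-2}$ over positive integers with $j_1+\dots+j_k=j$ is at most $8^{k-1}j^{-2}$. So if $\phi$ is any admissible function and $1\le j\le n$, the $j$-th Taylor coefficient of $\phi(X_t^{x+sv})$ has modulus at most
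\begin{equation}\label{faa}
\sum_{k=1}^jA^{k+1}(16A)^{j-k}8^{k-1}j^{-2}\mathcal N_t^{j/2n}\le2A^2u_j\mathcal N_t^{j/2n}.
\end{equation}
Applied to $b$ and $\sigma$, this bounds the drift and the diffusion coefficient of $V_j$. By It\^o's formula, the drift of $\mathcal N$ is at most
\[
C\mathcal N\sum_{j\le n}\big(2n/j+(2n/j)^2\big).
\]
The quadratic terms are absent if $\sigma$ is constant. Thus $\E\mathcal N_t\le n^{Cn}e^{an^2}$, with $a$ as stated.

Now $\psi(x)$ is the expectation of a product of $p+1$ admissible functions of the flow, taken at $p+1$ times. Let $\bar{\mathcal N}$ be $1$ plus the sum of the values of $\mathcal N$ at these times. By \eqref{faa}, the $j$-th Taylor coefficient of the product is at most $(2A^2)^{p+1}2^{p+j}(16A)^j\bar{\mathcal N}$. After polarization,
\[
\|\nabla^j\psi\|\le B\beta^j\quad\text{for }j\le n,\qquad B=C^{p+1}n^{Cn}e^{an^2},\quad\beta=Cn ,
\]
and we may assume that $\beta\ge2An$. By Leibniz' rule, multiplication by $h_i$ preserves such a bound with $B$ replaced by $2AB$. The operator $L$ preserves it, for two derivatives fewer, with $B$ replaced by $C\beta^2B$. For the term $\sum_k\nabla^2\psi(\sigma_k,\sigma_k)$, where $\sigma_k$ are the columns of $\sigma$, we use the Cauchy--Schwarz inequality in $k$. No constant depends on the dimensions, and the lemma follows.
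\end{proof}

\section{The approximation scheme}\label{sec:scheme}
\noindent
Let $\ep$ be small and let $a$ be as in Lemma \ref{lem:reg}. We put
\begin{gather*}
j_0=\lceil\Lambda^{1/4}+10\sqrt{a\Lambda}\,\rceil,\qquad n=\lceil6\Lambda/j_0\rceil,\qquad\Lambda_1=\Lambda+a(n+1)^2+2\Lambda^{4/5},\\
j_1=j_0+\Big\lceil\frac{2\sqrt{\Lambda_1\log\lambda}}{\log2}\Big\rceil,\qquad j_2=\lceil C_1\Lambda\rceil,\qquad\delta=2^{-j_2},
\end{gather*}
where $C_1$ is a large constant. For small $\ep$ we have
\begin{equation}\label{sizes}
\Lambda_1\le2\Lambda,\qquad2^{-j_0n/2}\le e^{-2\Lambda},\qquad n=O(\Lambda^{3/4}),\qquad j_1=O(\Lambda^{1/2}).
\end{equation}

\subsection{Step 1 -- Signatures on dyadic intervals}
Let $j_0\le j\le j_1$. To each dyadic interval $I\subset[0,2]$ of length $2^{-j}$ we assign a register. It holds an element of $\A_{l_j}$, where
\[
l_j=\Big\lfloor(j_1-j)\frac{\log2}{\log\lambda}\Big\rfloor .
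\]
At time $t$ the register is meant to contain the truncated signature of $Y$ over $I\cap[0,t]$. There are $2^{j+1}$ intervals of length $2^{-j}$, and each of their registers has at most $C2^{j_1-j}$ coordinates.

\subsection{Step 2 -- Updating and rounding}
Each register starts at $1$. On a grid step contained in $I$, with increment $\Delta Y$, the register of $I$ is multiplied on the right by $\exp(e\cdot\Delta Y)(1+\delta e_0)$. Each coordinate is then rounded to the nearest multiple of $\delta^2$ in $[-C_0-2,C_0+2]$. Let $Z_k$ be the content of all registers at time $t_k$. This is a machine with at most
\begin{equation}\label{bits}
Cj_1j_22^{j_1}\quad\text{bits}.
\end{equation}

\subsection{Step 3 -- The reduced filter and dynamic programming}
Put $\hat\rho_k=\EQ[\rho_{t_k}\mid Z_k]$. The estimate of $\pi_{t_k}$ is $\hat\rho_k/\hat\rho_k(1)$.

Consider the following switching problem under $\Q$. At most $K=\lceil C_2\Lambda\rceil$ switches are allowed, where $C_2$ is a large constant, and at most one is allowed at each grid time. A switch from $i$ to $i'$ at time $t_k$ costs $\hat\rho_k(c_{i,i'})$. Being in mode $i'$ after the decision at $t_k$ pays $\delta\hat\rho_k(f_{i'})$ if $k<N$, and $\hat\rho_N(g_{i'})$ if $k=N$.

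Under $\Q$ the sequence $Z_k$ is a Markov chain with respect to $\F^Y_{t_k}$. By backward induction, the value and an optimal decision, among all $\F^Y$-adapted strategies, depend only on $k$, $Z_k$, the mode and the number of switches left. Let $\hat\mu$ be the resulting strategy. Let $\hat V_k^i$ be the value at $t_k$ in mode $i$ with $K$ switches left. To run $\hat\mu$ we add the mode and a counter to the memory, which takes $O(\log\Lambda)$ further bits.

\section{Convergence analysis}\label{sec:conv}

\begin{theorem}\label{thm:upper}
There is $\ep_0>0$, depending only on $T,N_2,d,\nu,A$, such that for $\ep<\ep_0$ the scheme performs the tasks {\rm(F)}, {\rm(V)} and {\rm(S)} for every problem in $\Cch$ or $\Cdi$. Its number of bits $M$ satisfies
\[
\log M\le C\sqrt{\log(1/\ep)} .
\]
For $\Cch$, and for the problems in $\Cdi$ with constant $\sigma$,
\[
\log M\le(2+o(1))\sqrt{\log\lambda\,\log(1/\ep)}\qquad\text{as }\ep\to0,
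\]
uniformly in the problem.
\end{theorem}

\subsection{Preliminary lemmas}
Put $R_j=2^{j/2}/\Lambda$. For small $\ep$ we have $R_{j_0}\ge1$. We call the dyadic intervals of length $2^{-j_0}$ \emph{top intervals}. A path on a top interval is \emph{good} if its $\ell^1$-oscillation is at most $1/R_j$ on each dyadic subinterval of length $2^{-j}$, for $j_0\le j\le j_2$. By a union bound, $Y$ is good except with $\Q$-probability $e^{-c\Lambda^2}$.

\begin{lemma}\label{lem:round}
If $C_1$ is large, then on a good path, at each grid time $t$, the register of an interval $I$ of length $2^{-j}$ differs from the truncation of $S_{I\cap[0,t]}$ by at most $e^{-2\Lambda}$ in the norm $|\cdot|_{R_j}$.
\end{lemma}

\begin{proof}
On one grid step the oscillation is at most $\Lambda\sqrt\delta$. By \eqref{sig}, the signature of the step differs from $\exp(e\cdot\Delta Y)(1+\delta e_0)$ by at most $CR_j^4\Lambda\delta^{3/2}$. Rounding adds at most $C2^{j_1}R_j^{l_j}\delta^2$. Since $j_1^2=O(\Lambda)$, both terms are at most $e^{C\Lambda}\delta^{3/2}$, with $C$ independent of $C_1$.

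As long as the register has norm at most $C_0+1$, each update is therefore an exact multiplication by the signature of the step, plus an error of size $e^{C\Lambda}\delta^{3/2}$. Later multiplications enlarge this error by at most the factor $C_0$, by Chen's identity and \eqref{signorm}. There are at most $1/\delta$ steps, so the total error is at most $e^{C\Lambda}\delta^{1/2}\le e^{-2\Lambda}$. By induction, the assumed bound on the register persists.
\end{proof}

\begin{lemma}\label{lem:grid}
For any initial law, mode and grid time, the following changes alter the optimal value by at most $\ep/2$ in total: allowing switches only on the grid, allowing at most $K$ switches, and replacing the integral in \eqref{profit} by its left Riemann sum. The last change alters the profit of each grid strategy by at most $C\delta$.
\end{lemma}

\begin{proof}
Let $N(\mu)$ be the number of switches. A strategy which is at least as good as never switching has $\E N(\mu)\le6A/\nu$. Delay each of its switches to the next grid time. Since $f_i$ and $Lc_{i,j}$ are bounded, Dynkin's formula shows that the profit changes by at most $C\delta\,\E N(\mu)$. Simultaneous switches can be merged at no loss, by \eqref{costs}.

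Let $\mu$ be optimal among grid strategies, and let $\mu^k$ follow $\mu$ for only the first $k$ switches. With $x_k=\E(N(\mu)-k)^+$, the probability that $N(\mu)>k$ is $x_k-x_{k+1}$. Hence
\[
0\le J(\mu)-J(\mu^k)\le6A(x_k-x_{k+1})-\nu x_k .
\]
It follows that $x_k\le C(1-\nu/6A)^k$. So $J(\mu)-J(\mu^K)\le\ep/4$ if $C_2$ is large. The claim about Riemann sums follows from Dynkin's formula and the bound on $Lf_i$.
\end{proof}

\subsection{Step 1: Controlling the signature}

\begin{proposition}\label{prop:compare}
Let $y$ and $\tilde y$ be good paths on a top interval $I$. Suppose that at a grid time $t$ they give the same contents in the registers of all subintervals of $I$. Then
\[
|S_{I\cap[0,t]}(y)-S_{I\cap[0,t]}(\tilde y)|_{R_{j_0}}\le C^{j_1}e^{-\Lambda_1}.
\]
\end{proposition}

\begin{proof}
All intervals below are intersected with $[0,t]$. For a dyadic interval $I'\subset I$ put $\Delta_{I'}=S_{I'}(y)-S_{I'}(\tilde y)$. Let $E_j$ be the maximum of $|\Delta_{I'}|_{R_j}$ over the intervals of length $2^{-j}$. By \eqref{signorm}, $E_{j_1}\le2C_0$.

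Let $I'$ have length $2^{-j}$. By Lemma \ref{lem:round}, the part of $\Delta_{I'}$ of weight at most $l_j$ has norm at most $2e^{-2\Lambda}$. The norm of the rest shrinks at least by the factor $2^{-(l_j+1)/2}$ when $R_j$ is replaced by $R_{j-1}$. If $I'$ and $I''$ are the two halves of a dyadic interval, then
\[
\Delta_{I'\cup I''}=\Delta_{I'}S_{I''}(y)+S_{I'}(\tilde y)\Delta_{I''}.
\]
Therefore
\[
E_{j-1}\le2C_0\big(2e^{-2\Lambda}+2^{-(l_j+1)/2}E_j\big).
\]
We iterate this from $j_1$ down to $j_0$. The claim follows, because
\[
\frac{\log2}2\sum_{j=j_0+1}^{j_1}(l_j+1)\ge\frac{(j_1-j_0)^2(\log2)^2}{4\log\lambda}-Cj_1\ge\Lambda_1-Cj_1 .\qedhere
\]
\end{proof}

\subsection{Step 2: Controlling the filter}

\begin{proposition}\label{prop:filter}
For every real admissible $\phi$,
\[
\EQ\max_k|\rho_{t_k}(\phi)-\hat\rho_k(\phi)|\le\ep\exp(-\Lambda^{4/5}).
\]
\end{proposition}

\begin{proof}
Let $q=\sqrt\Lambda$. In this proof $\Gamma$ denotes any factor of the form $\exp(O(\Lambda^{3/4}\log\Lambda))$. Fix $k$. Let $U_1,\dots,U_B$ be the kernels of the top intervals intersected with $[0,t_k]$. Let $\bar U_r$ be the conditional expectation of $U_r$ given the registers inside the $r$-th top interval. Different top intervals are independent under $\Q$. Hence $\hat\rho_k=\pi_0\bar U_1\cdots\bar U_B$, and
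\begin{equation}\label{tele}
\rho_{t_k}(\phi)-\hat\rho_k(\phi)=\sum_{r=1}^B\pi_0\bar U_1\cdots\bar U_{r-1}(U_r-\bar U_r)U_{r+1}\cdots U_B\phi .
\end{equation}

On the $r$-th top interval let $\tilde Y$ be a copy of $Y$ which is conditionally independent of $Y$ given these registers. Let $|w|<n$. By Jensen's inequality, $S^w$ differs from its conditional expectation, in $L^q$, by at most
\[
\|S^w(Y)-S^w(\tilde Y)\|_q\le C^{j_1}e^{-\Lambda_1}+(Cq)^ne^{-c\Lambda^2/q}\le\Gamma e^{-\Lambda_1}.
\]
Here we used Proposition \ref{prop:compare} when both paths are good, and \eqref{moments} with H\"older's inequality otherwise. Lemma \ref{lem:taylor} and \eqref{sizes} now give, for each deterministic regular $\psi$,
\begin{equation}\label{oneblock}
\sup_x\|(U_r-\bar U_r)\psi(x)\|_q\le\Gamma e^{-\Lambda_1}[\psi]_{n+1}.
\end{equation}

Expand $U_{r+1}\cdots U_B\phi$ by \eqref{chaos}. The kernel $U_r-\bar U_r$ is known before these stochastic integrals begin, so it can be moved inside them. We apply \eqref{bdg} $p$ times to the $p$-th term, and then \eqref{oneblock} and Lemma \ref{lem:reg}. This gives
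\[
\sup_x\|(U_r-\bar U_r)U_{r+1}\cdots U_B\phi(x)\|_q\le\Gamma e^{-\Lambda_1+a(n+1)^2}\sum_{p\ge0}\frac{(Cq)^{p/2}}{\sqrt{p!}}\le\Gamma\ep e^{-2\Lambda^{4/5}}.
\]
The positive measure $\pi_0\bar U_1\cdots\bar U_{r-1}$ is independent of this random function, and its mass has $L^q$-norm at most $e^{Cq}$. By Minkowski's inequality, \eqref{tele} has $L^q$-norm at most $\Gamma\ep e^{-2\Lambda^{4/5}}$. Taking the maximum over $k$ costs a further factor $(N+1)^{1/q}=e^{O(\sqrt\Lambda)}$.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:upper}}
The bounds on $M$ follow from \eqref{bits} and \eqref{sizes}. If $a=0$, then $j_1\log2=(2+o(1))\sqrt{\Lambda\log\lambda}$.

Task (F) follows from Proposition \ref{prop:filter}, since
\[
\E\Big|\pi_{t_k}(\phi)-\frac{\hat\rho_k(\phi)}{\hat\rho_k(1)}\Big|\le\EQ|\rho_{t_k}(\phi)-\hat\rho_k(\phi)|+A\,\EQ|\rho_{t_k}(1)-\hat\rho_k(1)| .
\]

Let $V_k^i$ be defined like $\hat V^i_k$, with $\rho$ in place of $\hat\rho$. By a change of measure and Lemma \ref{lem:grid},
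\[
|V_k^i-\rho_{t_k}(1)v_i(\pi_{t_k},t_k)|\le\tfrac12\ep\rho_{t_k}(1).
\]
Passing from $\rho$ to $\hat\rho$ changes the pathwise reward of any allowed strategy by at most
\[
\mathcal E=(K+3)\max_{k,\phi}|\rho_{t_k}(\phi)-\hat\rho_k(\phi)| ,
\]
where $\phi$ ranges over $1,f_i,g_i,c_{i,j}$. Proposition \ref{prop:filter} gives $\EQ\mathcal E=o(\ep)$. Thus
\[
J(\hat\mu)\ge v_1(\pi_0,0)-\tfrac12\ep-C\delta-2\EQ\mathcal E,
\]
which is (S). We also get $\EQ|V^i_k-\hat V^i_k|\le\EQ\mathcal E$. Let $\psi$ be the point of $[-3A,3A]$ nearest to $\hat V_k^i/\hat\rho_k(1)$, and let $v=v_i(\pi_{t_k},t_k)$. Since $|v|\le3A$,
\[
\rho_{t_k}(1)|v-\psi|\le|\rho_{t_k}(1)v-\hat V^i_k|+9A|\rho_{t_k}(1)-\hat\rho_k(1)| .
\]
Taking $\Q$-expectations proves (V).\qed

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is $A_0=A_0(T,N_2)$ such that the following holds for $A\ge A_0$. Put $\vartheta=1$ for the class $\Cch$, and $\vartheta=\log\lambda'/\log\lambda>0$ for the class $\Cdi$. Then, as $\ep\to0$,
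\begin{align*}
\log M_F(\ep),\ \log M_V(\ep)&\ge(2\vartheta-o(1))\sqrt{\log\lambda\,\log(1/\ep)},\\
\log M_S(\ep)&\ge(\sqrt2\,\vartheta-o(1))\sqrt{\log\lambda\,\log(1/\ep)} .
\end{align*}
These bounds hold already for problems with two modes, constant switching costs and only a terminal payoff. In $\Cdi$ one can also take $b$ and $\sigma$ constant and $N_1=O(\sqrt{\log(1/\ep)})$.
\end{theorem}

As is usual for lower bounds on streaming algorithms, see \cite{AMS99}, we use only that the first half of the data reaches the output through the memory. We write $(\W^*,\lambda_*)$ for $(\W,\lambda)$ in the case of chains and for $(\W',\lambda')$ in the case of diffusions. We put $\W_l^*=\W^*\cap\W_l$. The parameters of Section \ref{sec:scheme} are no longer in use.

\subsection{Preliminary lemmas}
For $\gamma\in\A_l$ put $s_\gamma(t)=\langle\gamma,S_{0,t}\rangle$ and $|\gamma|_\infty=\max_w|\gamma_w|$. For a word $v$ define $\partial_v\gamma$ by $\langle\partial_v\gamma,u\rangle=\langle\gamma,uv\rangle$. This operation lowers the weight by $|v|$ and does not increase $|\cdot|_\infty$.

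\begin{lemma}\label{lem:coef}
For $n\ge2$ and $\gamma\in\A_n$,
\[
n^{-Cn}|\gamma|_\infty\le\Big(\EQ\int_0^1s_\gamma(t)^2dt\Big)^{1/2}\le C^n|\gamma|_\infty .
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{moments}. For the lower bound put $\partial_*=\partial_0+\frac12\sum_{i\ge1}\partial_i^2$. By \eqref{sigsde},
\[
ds_\gamma=s_{\partial_*\gamma}\,dt+\sum_{i\ge1}s_{\partial_i\gamma}\,dY^i .
\]
Suppose that $\|s_\gamma(t)\|_2\le B$ on $[0,\tau]$, where $\tau\ge1/2$. Let $t\le\tau-1/2n$. The map $r\mapsto\EQ[s_\gamma(t+r)\mid\F_t^Y]$ is an $L^2$-valued polynomial of degree at most $n$, bounded by $B$ on $[0,1/2n]$. By \eqref{markov}, $\|s_{\partial_*\gamma}(t)\|_2\le4n^3B$.

By scaling and the symmetry $Y\mapsto-Y$, the function $\|s_\gamma(t)\|_2^2$ is a polynomial in $t$ of degree at most $n$. Hence
\[
\sum_{i\ge1}\|s_{\partial_i\gamma}(t)\|_2^2=\frac d{dt}\|s_\gamma(t)\|_2^2-2\EQ[s_\gamma(t)s_{\partial_*\gamma}(t)]\le12n^3B^2 .
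\]
Each $\partial_w$ with $|w|\le n$ is a linear combination of products of at most $n$ of the operators $\partial_*,\partial_1,\dots,\partial_m$, with coefficients of total modulus at most $C^n$. Starting from $\tau=1$ and iterating, we get
\[
|\gamma_w|=|s_{\partial_w\gamma}(0)|\le n^{Cn}\sup_{t\le1}\|s_\gamma(t)\|_2 .
\]
Finally, the supremum of the polynomial $\|s_\gamma(t)\|_2^2$ is at most $4n^2$ times its mean.
\end{proof}

In the next lemma the coefficients may depend on the path. This is what produces the exponent $l^2/4$.

\begin{lemma}\label{lem:norris}
With $\Q$-probability tending to $1$ as $l\to\infty$, all $\gamma\in\A_l$ satisfy
\[
\Big(\int_0^1s_\gamma(t)^2dt\Big)^{1/2}\ge\eta_l'\,|\gamma|_\infty,\qquad\eta'_l=\exp\Big(-\frac{l^2}4\log\lambda-Cl^{3/2}\log l\Big).
\]
\end{lemma}

\begin{proof}
For $0\le j\le l$ put $n_j=\lceil l^5\lambda^j\rceil$. Fix $\gamma\in\A_j$ and $v\in\W_j$, and consider the random set
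\[
\mathcal B=\{t\in[0,1]:|s_\gamma(t)|<\theta_{j,v}|s_{\partial_v\gamma}(t)|\},\qquad\theta_{j,v}=l^{-C_3l}n_j^{-|v|/2}.
\]
We first show that, if $C_3$ is large,
\begin{equation}\label{ldp}
\Q(|\mathcal B|>3/l)\le\exp(-n_j/l).
\end{equation}

Divide $[0,1]$ into $n_j$ equal intervals, and condition on the path up to the left endpoint $t$ of one of them. Define $\gamma'\in\A_j$ by $\gamma'_u=n_j^{-|u|/2}s_{\partial_u\gamma}(t)$. Let $r$ be uniform on $[0,1]$. By Chen's identity and scaling, the variables
\[
s_\gamma(t+r/n_j)\quad\text{and}\quad n_j^{-|v|/2}s_{\partial_v\gamma}(t+r/n_j)
\]
have the same conditional laws as $s_{\gamma'}(r)$ and $s_{\partial_v\gamma'}(r)$, computed from an independent Brownian motion. If $\gamma'=0$, the interval does not meet $\mathcal B$.

Suppose that $\gamma'\ne0$. The variable $s_{\gamma'}(r)$ has the law of $\sum_u\gamma'_ur^{|u|/2}S^u_{0,1}$. This is a polynomial of degree at most $2l$ in Gaussian variables and in $\sqrt r$, which has a log-concave law. By \eqref{CW} and Lemma \ref{lem:coef}, $|s_{\gamma'}(r)|\ge l^{-Cl}|\gamma'|_\infty$ except with probability $1/2l$. By Chebyshev's inequality, $|s_{\partial_v\gamma'}(r)|\le C^l|\gamma'|_\infty$ except with probability $1/2l$.

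So for large $C_3$, the fraction $\beta_k$ of the $k$-th interval which lies in $\mathcal B$ has conditional mean at most $1/l$. Since $e^{\beta_k}\le1+2\beta_k$, we get $\EQ\exp(\sum_k\beta_k)\le\exp(2n_j/l)$. This proves \eqref{ldp}.

The unit cube of $\A_j$ has an $e^{-l^3}$-net with at most $\exp(Cl^3\lambda^j)$ points, whereas $n_j/l\ge l^4\lambda^j$. Therefore, with probability tending to $1$, we have $|\mathcal B|\le3/l$ for all $j$, all $v$ and all $\gamma$ in the net. Also, by \eqref{moments}, the sum
\[
\Sigma(t)=\sum_{0<|u|\le l}l^{-|u|}|S^u_{0,t}|
\]
has mean at most $C/l$. So with probability tending to $1$, the set $\mathcal G=\{t\le1:\Sigma(t)\le1/2\}$ has measure at least $3/4$. We work on these two events. For every $\gamma$ in the unit cube of $\A_j$ and every $v\in\W_j$, approximation by a point of the net gives
\begin{equation}\label{onestep}
|s_\gamma(t)|\ge\theta_{j,v}|s_{\partial_v\gamma}(t)|-4l^le^{-l^3}
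\end{equation}
for all $t\in\mathcal G$ outside a set of measure $3/l$.

Now let $\gamma\in\A_l$ with $|\gamma|_\infty=1$. Choose $w$ to maximize $l^{|w|}|\gamma_w|$. Then $|\gamma_w|\ge l^{-l}$ and $|\gamma_{uw}|\le l^{-|u|}|\gamma_w|$ for all $u$. Hence $|s_{\partial_w\gamma}|\ge l^{-l}/2$ on $\mathcal G$.

Write $w=v_p\cdots v_1$ with $p\le\sqrt l+1$ and $|v_k|\le\sqrt l+2$. Put $i_k=l-|v_1|-\dots-|v_k|$. For $k=1,\dots,p$ we apply \eqref{onestep} to $\partial_{v_{k-1}\cdots v_1}\gamma\in\A_{i_{k-1}}$ and the word $v_k$. We have
\[
\sum_k|v_k|\,i_{k-1}=\frac12\sum_k\big(i_{k-1}^2-i_k^2+|v_k|^2\big)\le\frac{l^2}2+Cl^{3/2}.
\]
So the product of the factors $\theta_{i_{k-1},v_k}$ is at least $\exp(-\frac14l^2\log\lambda-Cl^{3/2}\log l)$. The additive errors in \eqref{onestep} are negligible in comparison. The resulting lower bound for $|s_\gamma|$ holds on a set of measure at least $3/4-3p/l\ge1/2$.
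\end{proof}

\begin{lemma}\label{lem:extract}
Let $\Psi:\mathbb C^k\to L^2(\Q;\mathbb C)$ be entire, with norm at most $e^{Cn^2}$ on the unit polydisc. If $n$ is large, each Taylor coefficient of $\Psi$ at $0$ of order at most $n$ lies within $e^{-n^4}$ of a finite sum $\sum_z\omega_z\Psi(z)$, where $z\in[0,n^{-2}]^k$, $\omega_z\in\R$ and $\sum_z|\omega_z|\le(2n^{10})^n$.
\end{lemma}

\begin{proof}
Consider the real polynomials of degree at most $n^4$, with the supremum norm on $[0,n^{-2}]^k$. By \eqref{markov}, the given coefficient is a linear functional of norm at most $(2n^{10})^n$. By the Hahn--Banach and Carath\'eodory theorems it is represented by a finitely supported signed measure of at most that mass. Apply this measure to $\Psi$. By Cauchy's estimate on complex lines through $0$, the Taylor remainder of order $n^4$ is at most $2n^{-2n^4}e^{Cn^2}$ on the cube.
\end{proof}

\subsection{Step 1: A small ball estimate for the signature}

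\begin{proposition}\label{prop:ball}
There is a constant $C$ such that the following holds, with
\[
\eta_l=\exp\Big(-\frac{l^2}4\log\lambda-Cl^{3/2}\log l\Big).
\]
For each large $l$ there is an integer $D=D_l\ge c\lambda_*^l/l$ such that any union of $2^D$ cubes of side $2\eta_l$, with sides parallel to the axes, contains $(S^w_{0,1})_{w\in\W^*_l}$ with $\Q$-probability at most $1/4$.
\end{proposition}

\begin{proof}
The words outside $\W_l^*$ span an ideal. We compute in the quotient algebra, which has the basis $\W^*_l$. For $u=u_1\cdots u_k$ put $\ad_u=\ad_{e_{u_1}}\cdots\ad_{e_{u_k}}$. Let $\mathfrak g$ be the span, in the quotient, of the elements $\ad_ue_i$ with $u\in\W$ and $i\ge1$. It contains all Lie monomials of length at least two. Put $D=\dim\mathfrak g$.

\emph{The dimension.} Order the letters by $0<1<\dots<m$. A Lyndon word is a word which is strictly smaller, lexicographically, than all its other rotations. In the free algebra, the standard bracketing of a Lyndon word equals that word plus a combination of larger words of the same length \cite[Theorem 5.1]{R93}. Sorting the runs does not decrease a word. So the bracketings of the Lyndon words in $\W^*$ of weight $l$ remain linearly independent in the quotient.

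By Section \ref{sec:words}, at least $c\lambda_*^l$ words of weight $l$ in $\W^*$ begin with $0$, and at most $C\lambda_*^{l/2}$ of them are proper powers. Each of the others has a Lyndon rotation. This rotation begins with $0$ and hence lies in $\W^*$. Thus $D\ge c\lambda_*^l/l$.

\emph{The Jacobian.} We rotate independent Gaussian copies, a device familiar from \cite{P86,K11}. Let $Y^{(0)}=Y,Y^{(1)},\dots,Y^{(D)}$ be independent Brownian motions. For $\theta$ on the unit sphere $\mathbb S^D\subset\R^{D+1}$ put
\[
\Xi(\theta)=S_{0,1}\Big(\sum_k\theta_kY^{(k)}\Big)\in\R^{\W^*_l}.
\]
By \eqref{sig}, $\Xi$ is a polynomial of degree at most $l$. Let $\mathcal J(\theta)$ be its $D$-dimensional Jacobian on the sphere. The law of $(\Xi(\theta),\mathcal J(\theta))$ does not depend on $\theta$.

At the pole $\theta=(1,0,\dots,0)$, variation of constants in \eqref{sigsde} gives
\[
\frac{\partial\Xi}{\partial\theta_k}=\zeta_kS_{0,1},\qquad\zeta_k=\sum_{i=1}^m\int_0^1S_{0,t}\,e_i\,S_{0,t}^{-1}\,dY^{(k),i}_t,\qquad1\le k\le D .
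\]
Equation \eqref{sigsde} also gives $S_{0,t}e_iS_{0,t}^{-1}=\sum_{u\in\W_l}S^u_{0,t}\ad_ue_i$. Given $Y$, the $\zeta_k$ are therefore independent centred Gaussian vectors in $\mathfrak g$ with a common covariance $\mathcal K$.

Choose a basis $b_1,\dots,b_D$ of $\mathfrak g$ among the elements $\ad_ue_i$. On the event of Lemma \ref{lem:norris}, each $x\in\mathfrak g$ satisfies
\[
\langle x,\mathcal Kx\rangle\ge\eta_l'^2\max_{u,i}\langle x,\ad_ue_i\rangle^2\ge\frac{\eta_l'^2}D\sum_k\langle x,b_k\rangle^2 .
\]
The $b_k$ have integer coordinates, so their Gram determinant is at least $1$. Hence $\det\mathcal K\ge(\eta_l'^2/D)^D$.

The volume spanned by the $\zeta_k$ is $\sqrt{\det\mathcal K}$ times a product of independent $\chi$-variables with $1,\dots,D$ degrees of freedom. This product exceeds $1$ with probability tending to $1$. Also, with probability tending to $1$, we have $|S_{0,1}-1|_{1/l}\le1/2$. By the Neumann series, right multiplication by $S_{0,1}^{-1}$ then has Euclidean norm at most $l^{Cl}$. Thus, for large $l$,
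\begin{equation}\label{jac}
\Q(\mathcal J\ge\mathcal J_0)\ge0.9,\qquad\mathcal J_0=(\eta'_ll^{-Cl})^D .
\end{equation}

\emph{The area formula.} By the Cauchy--Binet formula, $\mathcal J$ is at most the sum of the absolute Jacobians of the maps obtained by selecting $D$ coordinates of $\Xi$. There are at most $|\W_l|^D$ such maps. By B\'ezout's theorem, a point has at most $2l^D$ non-degenerate preimages on the sphere under each of them. So for a cube $\mathcal Q$ of side $2\eta_l$,
\[
\int_{\Xi^{-1}(\mathcal Q)}\mathcal J\,d\theta\le2\big(2\eta_l\,l\,|\W_l|\big)^D .
\]
The sphere has area at least $D^{-D}$. Taking expectations and using rotation invariance, we obtain
\[
\Q(S_{0,1}\in\mathcal Q,\ \mathcal J\ge\mathcal J_0)\le2\big(2\eta_l\,l\,D\,|\W_l|\big)^D/\mathcal J_0\le4^{-D},
\]
provided the constant in $\eta_l$ is large. Summing over the cubes and using \eqref{jac} gives the bound $0.1+2^{-D}\le1/4$.
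\end{proof}

\subsection{Step 2: One functional which needs the whole signature}
Let $Z$ be any $\F^Y_1$-measurable variable with at most $2^{D_l}$ values. We define a second Brownian motion $\tilde Y$ under $\Q$. On $[0,1]$ it is a copy of $Y$, conditionally independent of $Y$ given $Z$. On $[1,2]$ it has the same increments as $Y$. For a functional $F$ of the path we write $\tilde F=F(\tilde Y)$.

\begin{proposition}\label{prop:F}
For each large $l$ there are an integer $n\in[l,Cl]$ and a functional $F$ with the following properties. It is a linear combination of the powers $(Y_2^1)^j$, $j\le n$, and the variables $S^w_{0,2}$, $w\in\W^*_n$, with coefficients of total modulus at most $C^n$. For every $Z$ as above,
\begin{gather}
\Q\big(|F-\tilde F|\ge n^{-Cn}\eta_l\big)\ge1/2,\label{sep1}\\
\EQ\big[\min(|F|,|\tilde F|)\,;\,F\tilde F<0\big]\ge n^{-Cn}\eta_l^2 .\label{sep2}
\end{gather}
\end{proposition}

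\begin{proof}
Let $r=\lceil\log_2|\W_l|\rceil$ and $n=l+7r+3$. Assign to the words $w\in\W_l^*$ distinct code words $\hat w$, each a concatenation of $r$ blocks equal to $0100$ or $0010$. Put
\[
G_t=\sum_{w\in\W^*_l}S_{0,t}^{w\hat w},\qquad H=\int_0^2G_t\,dY^1_t=\sum_{w\in\W_l^*}S^{w\hat w1}_{0,2}.
\]
The words $w\hat w1$ belong to $\W^*_{n-2}$. We define
\[
F=p(Y^1_2)+n^{-C_4n}H,\qquad p(s)=\prod_{j=1}^n(s-j/n),
\]
where $C_4$ is a large constant.

Write $y=Y^1_1$, $\tilde y=\tilde Y^1_1$ and $z=Y^1_2-Y^1_1$. Let $\Omega_1$ be the event that $|y|,|\tilde y|\le3$ and $|S^w_{0,1}-\tilde S^w_{0,1}|>\eta_l$ for some $w\in\W^*_l$. One can construct $\tilde Y$ on $[0,1]$ by sampling in advance one path for each value of $Z$. Conditionally on these paths we apply Proposition \ref{prop:ball}, and we find that $\Q(\Omega_1)\ge0.7$.

Fix two paths on $[0,1]$ for which $\Omega_1$ holds. Let $\|\cdot\|$ denote the $L^2$-norm with respect to the increments on $[1,2]$. For $t\ge1$, Chen's identity writes $G_t$ as a linear combination of the $S^v_{1,t}$. All code words have the same length and begin with $0$, so the coefficient of $S^{\hat w}_{1,t}$ is exactly $S^w_{0,1}$. By It\^o's isometry and Lemma \ref{lem:coef},
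\[
\|H-\tilde H\|\ge\Big(\int_1^2\|G_t-\tilde G_t\|^2dt\Big)^{1/2}\ge n^{-Cn}\eta_l .
\]
The component of $F-\tilde F$ in the chaos of order $n-1$ is $n(y-\tilde y)$ times the monic Hermite polynomial in $z$ of that degree. Hence $|y-\tilde y|\le\|F-\tilde F\|$. Also $\|p(y+z)-p(\tilde y+z)\|\le n^{Cn}|y-\tilde y|$. These three inequalities give
\begin{equation}\label{L2sep}
\|F-\tilde F\|\ge n^{-Cn}\eta_l .
\end{equation}
Now \eqref{sep1} follows from \eqref{CW}.

To prove \eqref{sep2}, write $Y^1_{1+t}-Y^1_1$ as $tz$ plus a Brownian bridge. Let $\beta$ consist of this bridge and of the increments on $[1,2]$ of the other coordinates. Then $z$ and $\beta$ are independent. As functions of $z$, both $F$ and $\tilde F$ are monic polynomials of degree $n$. The mean of $(F-\tilde F)^2$ over $z$ is a polynomial in $\beta$ of degree at most $2n$. We apply \eqref{CW} and \eqref{L2sep} to it, and we use $\|H\|_2\le C^n$ together with \eqref{markov}. If $C_4$ is large, then with probability at least $1/2$ the event $\Omega_1$ holds and
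\begin{equation}\label{event}
\big(\E_z(F-\tilde F)^2\big)^{1/2}\ge n^{-Cn}\eta_l,\qquad n^{-C_4n}\sup_{|z|\le5}(|H|+|\tilde H|)<(4n)^{-n}.
\end{equation}

Fix everything except $z$ on this event. At the two points $(j\pm\frac14)/n$ the polynomial $p$ has opposite signs and modulus at least $(4n)^{-n}$. Therefore $F=\prod_j(z-z_j)$, with zeros $z_j\in[-5,5]$ at mutual distance at least $1/2n$. The same is true of $\tilde F$, which consequently has Lipschitz constant at most $C^n$ on $[-6,6]$.

The polynomial $F-\tilde F$ has degree less than $n$. By Lagrange interpolation at the $z_j$ and \eqref{event}, there is $j$ with $|\tilde F(z_j)|\ge\eta:=n^{-Cn}\eta_l$. On an interval $|z-z_j|\le C^{-n}\eta$ the function $\tilde F$ has constant sign and modulus at least $\eta/2$. On one side of $z_j$ the function $F$ has the opposite sign, and $|F|\ge(4n)^{-n}|z-z_j|$ there. Integrating over that side, where the density of $z$ is bounded below, proves \eqref{sep2}.
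\end{proof}

\subsection{Step 3: Realizing the functional in a filter}

\begin{proposition}\label{prop:real}
Let $A\ge A_0$, let $l$ be large, and let $n$ and $F$ be as in Proposition \ref{prop:F}. In the class under consideration there are a signal, a sensor, and functions $g$ and $g^\circ$, such that
\[
\|\rho_2(g)-\kappa F\|_2\le e^{-n^3},\qquad\rho_2(g^\circ)=\kappa^\circ ,
\]
with constants $\kappa\ge n^{-Cn}$ and $\kappa^\circ\in[\frac12,1]$. The functions $g$, $1+g$ and $g^\circ$ are admissible, and $|g(X_2)|,|g^\circ(X_2)|\le1$. In $\Cdi$ one can take $N_1=n+3$ and $b,\sigma$ constant.
\end{proposition}

\begin{proof}
We first approximate $F$ in $L^2$, within $e^{-n^3}$, by a finite sum
\begin{equation}\label{mixture}
\sum_{r\ge1}\omega_r\,\rho^{(r)}_2(\phi_r),\qquad\omega_r\geq0,\quad\sum_r\omega_r\le\Omega:=n^{Cn}.
\end{equation}
Here the $\rho^{(r)}$ are unnormalized filters of simple models and $|\phi_r|\le1$. It suffices to do this for each term of $F$, with error $n^{Cn}e^{-n^4}$.

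\emph{Chains.} Let $w$ have $p$ zeros and multi-indices $\alpha_0,\dots,\alpha_p$. Take the states $0,\dots,p$ and an absorbing state $p+1$, and start at $0$. Let $h(k)=x_k\in[0,n^{-2}]^m$ for $k\le p$, and $h(p+1)=0$. From $k\le p$ the chain moves to $k+1$ at rate $1$. In addition it moves to $p+1$ at rate $(1-|x_k|^2)/2$. Then
\[
\rho_2(1_{\{p\}})=e^{-3}\int_{0<r_1<\dots<r_p<2}\exp\Big(\sum_{k=0}^px_k\cdot(Y_{r_{k+1}}-Y_{r_k})\Big)dr_1\cdots dr_p .
\]
The right side is entire in $(x_0,\dots,x_p)$, and its $L^2$-norm is at most $C$ on the unit polydisc. The coefficient of $\prod_kx_k^{\alpha_k}$ is $e^{-3}S^w_{0,2}$. Lemma \ref{lem:extract} gives the approximation. The powers of $Y^1_2$ are covered by the case $p=0$.

\emph{Diffusions.} The signal is $(t,W^0_t/\sqrt{n+1},\dots,W^n_t/\sqrt{n+1})$, where the $W^k$ are independent Brownian motions. Let $w\in\W'$, with $|w|\le n$, have the non-zero letters $i_1,\dots,i_p$. We may assume that $p\ge1$, since otherwise $S^w_{0,2}$ is a constant.

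Take parameters $u_k,u'_k,x_k,x'_k\in[0,n^{-2}]$. Let $\chi_k$ be the linear function of the signal with $\chi_k(X_t)=\sqrt{2u_k}\,W^k_t+u'_kt$. Define the sensor by
\[
h_i=\sum_{k:\,i_k=i}\big(x_k\cos(\chi_{k-1}-\chi_k)+x_k'\sin(\chi_{k-1}-\chi_k)\big).
\]
With $\mathrm i=\sqrt{-1}$, the variable $\rho_2(e^{\mathrm i\chi_p})$ is entire in $(x,x')$. By \eqref{chaos}, its norm is at most $e^{Cn^2}$ on the unit polydisc. Applying $\prod_k(\partial_{x_k}+\mathrm i\partial_{x_k'})$ at $0$ to \eqref{chaos} gives the multiple Wiener integral
\[
\mathcal I(u,u')=\int_{[0,2]^p}\prod_{k=0}^p\exp\big(-u_k|\Delta_k|+\mathrm iu'_k\Delta_k\big)\,dY^{i_1}_{r_1}\cdots dY^{i_p}_{r_p},
\]
where $\Delta_k=r_{k+1}-r_k$, $r_0=0$ and $r_{p+1}=2$. Indeed, the total phase is $\sum_k(\chi_k(X_{r_{k+1}})-\chi_k(X_{r_k}))$, and its terms are independent. The function $\mathcal I$ is entire, with norm at most $n^{Cn}$ on the unit polydisc.

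Let $a_0,\dots,a_p$ be the numbers of zeros in $w$ before, between and after the non-zero letters. As $w\in\W'$, we have $a_k\ge1$ for $0<k<p$, and the It\^o and Stratonovich iterated integrals for $w$ agree. Hence $S^w_{0,2}$ is the multiple integral over $[0,2]^p$ with kernel
\[
\frac{\Delta_0^{a_0}\Delta_p^{a_p}}{a_0!\cdots a_p!}\prod_{0<k<p}(\Delta_k^+)^{a_k},\qquad\text{where}\quad(\Delta^+)^a=\tfrac12\big(\Delta^a+|\Delta|\Delta^{a-1}\big)\ \text{ for }a\ge1 .
\]
So $S^w_{0,2}$ is a combination of at most $2^p$ Taylor coefficients of $\mathcal I$, of order at most $n$, with weights of modulus at most $1$.

If all $i_k=1$, then $\mathcal I(0,0)$ is the monic Hermite polynomial of degree $p$ in $Y^1_2$. The powers of $Y_2^1$ are combinations of these with weights at most $n^{Cn}$. We apply Lemma \ref{lem:extract} first in $(u,u')$ and then in $(x,x')$, and take real parts. This gives \eqref{mixture}, with each $\phi_r$ of the form $\cos(\chi_p+\mathrm{const})$. The $j$-th derivatives of all sensors and test functions used have norm at most $2^j$.

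\emph{Mixing the models.} Add to the signal a label which is constant in time. It equals $r\ge1$ with probability $\omega_r/2\Omega$, and it equals $0$ with the remaining probability $\kappa^\circ\ge1/2$. On the label $r\ge1$ we use the $r$-th model, with $g=\phi_r$ and $g^\circ=0$. On the label $0$ we put $h=0$, $g=0$ and $g^\circ=1$. The stated relations then hold with $\kappa=1/2\Omega$.

For chains this completes the proof. For diffusions the label is one more real coordinate $s$. We extend a family of functions $\phi_r(x)$ to
\[
\sum_r\varpi(s-r)\phi_r(x),\qquad\varpi(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^2 .
\]
Cauchy's estimate gives $\sum_r|\varpi^{(j)}(s-r)|\le Cj!$. So the extensions of $h$, $g$, $1+g$ and $g^\circ$ are admissible if $A_0$ is large.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:lower}}
Fix a large $l$ and take the model of Proposition \ref{prop:real}. Consider a machine with at most $D_l$ bits, and let $Z$ be its state at time $1$. Its state at time $2$ is the same for $Y$ and $\tilde Y$.

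For (F) and (V), take two modes with terminal payoffs $g$ and $g^\circ$, no running payoff, and switching costs $2$. The two values at time $2$ are then $\pi_2(g)$ and $\pi_2(g^\circ)$. Either task provides functions $\psi$ and $\psi^\circ$ of the final state such that
\[
\EQ|\rho_2(g)-\rho_2(1)\psi|\le\ep,\qquad\EQ|\kappa^\circ-\rho_2(1)\psi^\circ|\le\ep .
\]
We also have $\EQ|\rho_2(g)|\le1$. Hence, for small $\ep$, with $\Q$-probability at least $0.9$,
\[
\Big|\kappa F-\kappa^\circ\frac{\psi}{\psi^\circ}\Big|\le C(\ep+e^{-n^3}).
\]
The same holds for $\tilde F$, with the same $\psi$ and $\psi^\circ$. Comparing with \eqref{sep1}, and recalling that $l\le n\le Cl$, we obtain
\begin{equation}\label{fin1}
\ep\ge\exp\Big(-\frac{l^2}4\log\lambda-Cl^{3/2}\log l\Big).
\end{equation}

For (S), take terminal payoffs $g_1=0$ and $g_2=1+g$, no running payoff, and switching costs $1$. Let $\chi$ be the indicator that a strategy ends in mode $2$. Its profit is at most $\EQ[\rho_2(g)\chi]$. Switching at time $2$ exactly when $\rho_2(g)>0$ earns $\EQ\rho_2(g)^+$. So a machine which performs (S) satisfies
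\[
\ep\ge\kappa\,\EQ[F^+-F\chi]-2e^{-n^3}.
\]
Since $\chi$ is the same for $Y$ and $\tilde Y$,
\[
2\EQ[F^+-F\chi]=\EQ\big[(F^+-F\chi)+(\tilde F^+-\tilde F\chi)\big]\ge\EQ\big[\min(|F|,|\tilde F|)\,;\,F\tilde F<0\big].
\]
By \eqref{sep2},
\begin{equation}\label{fin2}
\ep\ge\exp\Big(-\frac{l^2}2\log\lambda-Cl^{3/2}\log l\Big).
\end{equation}

Given $\ep$, the largest $l$ for which \eqref{fin1} fails is $(2+o(1))\sqrt{\Lambda/\log\lambda}$. For \eqref{fin2} it is $(\sqrt2+o(1))\sqrt{\Lambda/\log\lambda}$. With these choices of $l$, a machine which performs the task must have more than $D_l\ge c\lambda_*^l/l$ bits. This is the assertion of the theorem.\qed

\begin{remark}
The bounds for (F) and (V) also limit the number of real parameters of a stable filter. Suppose that its state at time $T/2$ lies in $[-B,B]^k$, and that its output at time $T$ is a $B$-Lipschitz function of this state, in the maximum norm, when the later increments are fixed. The state can then be rounded to $O(k\log(B/\ep))$ bits at the cost of a further error $\ep$. The proof above used no other property of the memory. So $k$ obeys the same lower bound whenever $B\geq 3$ and $\log\log B=o(\sqrt{\log(1/\ep)})$.
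\end{remark}

\section{Summary and future research}\label{sec:sum}
\noindent
For Markov chains with bounded data, and for diffusions with dimension-free analyticity bounds, a partially observed switching problem has an approximate state of $\exp(\Theta(\sqrt{\log(1/\ep)}))$ bits, and in the worst case no smaller one. For the filter and the value function of a chain we have also found the constant in the exponent. It is determined by the growth rate $\lambda$ of the algebra $\A$, which the operators in the Zakai equation represent.

Two constants remain undetermined. For strategies our bounds differ by a factor $\sqrt2$ in the exponent. The reason is that an error $\eta$ in the filter is charged as a loss $\eta$ in the upper bound, while our example is only shown to lose about $\eta^2$. For diffusions the operators $\D_w$ satisfy further identities, because $L$ has order two, and we have not computed the resulting growth rate.

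Finally, the registers are updated by explicit arithmetic, but we have given no bound on the work needed to compute the reduced filter or the decisions from them. Whether this can be done in a time comparable to the memory is open.

\end{document}
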